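\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ms}{\mathcal M_\star}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\cP}{\mathcal P}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{\bf Nonparametric Curvature Screening: Polynomial-Time Selection in Sparse Additive Models without Restricted Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast selection methods for sparse additive models rely on marginal signals or on conditions of restricted eigenvalue type, both inherited from the linear model. We show that, for smoothly distributed covariates, neither is needed once the active components are nonlinear. Our procedure fits a dense additive predictor and keeps the covariates that lie in the range of its Hessian. It finds the $s$ active variables among $p$ in polynomial time from about $\mathrm{poly}(s)\log p$ observations. The only requirement on the correlations is that the active variables, together with any one other variable, are well conditioned. The design is unknown and need not be Gaussian. For polynomial components and somewhat stronger design conditions, an iterative version returns the oracle estimator at the optimal signal level $\sigma\sqrt{\log p/n}$. If either the nonlinearity or the smoothness of the design is dropped, even approximate selection is NP-hard.
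\end{abstract}

\section{Introduction}

When thousands of covariates are recorded on each subject, many of them are close to linear combinations of others. An active variable may then have no marginal association with the response, while a group of inactive variables reproduces its effect. This paper asks whether the active variables of a sparse additive model can still be found quickly.

Fan, Feng and Song (2011), extending Fan and Lv (2008), ranked covariates by their marginal nonparametric regressions. Their nonparametric independence screening (NIS) retains the true model if every active variable has a marginal signal, an assumption shared by later marginal methods (Klusowski and Tian, 2021). For correlated covariates they proposed alternating between screening and penalized fitting, and supported this by simulation. The theory of penalized fitting needs irrepresentability, compatibility or restricted eigenvalue conditions (Ravikumar et al., 2009; Meier, van de Geer and B\"uhlmann, 2009; Koltchinskii and Yuan, 2010; Tan and Zhang, 2019). Guo and Zhang (2022) verified such conditions for well-conditioned Gaussian copulas. Forward regression needs eigenvalue bounds on models much larger than the true one (Zhong, Duan and Zhu, 2020). Wahl (2014) needs them only on models of twice its size, but searches over all subsets.

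For the linear model there is a computational obstacle behind these assumptions (Natarajan, 1995; Zhang, Wainwright and Jordan, 2014; Foster, Karloff and Thaler, 2015; Gao and Aragam, 2025). Known ways around it require extra structure, such as a random support (Chandrasekaran, Meka and Stavropoulos, 2025). The additive model contains the linear one, so it is natural to expect the obstacle to persist.

We show that, for smooth designs, it is confined to the affine components. Suppose that the $s$ active components have nonvanishing second derivatives, and that the active variables together with any \emph{one} further variable are well conditioned. The other correlations are arbitrary, and the correlation matrix may have rank $s+1$. Theorem 1 then gives exact selection in polynomial time from about $\mathrm{poly}(s)\log p$ observations. Besides a tail bound, the design needs only a quantitative form of absolute continuity that is unaffected by linear mixing. Theorem 2 shows that alternating our screening step with a group lasso attains the optimal signal level for polynomial components. Theorem 3 shows that the problem becomes NP-hard without the curvature, and also without the smoothness of the design.

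The method rests on the fact that prediction, unlike selection, needs no eigenvalue condition. A good predictor may use entirely wrong variables. We prove, with constants free of the dimension, that its Hessian is nevertheless close to the true Hessian, whose range is spanned by the active covariates. The use of derivatives to find a subspace goes back to Li (1992) and Samarov (1993); see also Fornasier, Vyb\'iral and Daubechies (2021) and Zhu et al.\ (2026). Testing dictionary elements for membership in a subspace is the MUSIC principle of Schmidt (1986), known to solve full-rank multiple-response problems under weak conditions (Davies and Eldar, 2012). Here curvature supplies the full rank from a single response. Our iteration follows the reweighting schemes of Zou and Li (2008) and Fan, Xue and Zou (2014), but takes its weights from the Hessian instead of the fitted coefficients.

Section 2 describes the procedure and Section 3 gives its screening properties. Section 4 treats the iterative version and Section 5 the lower bounds. A discussion follows in Section 6, and the proofs are in Section 7.

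\section{Nonparametric curvature screening}

We observe independent copies of $(X,Y)$, where
\[
Y=m(X)+\varepsilon,\qquad m(X)=\sum_{j\in\Ms}m_j(X_j),\qquad 1\le|\Ms|\le s,
\]
and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X\in\mathbb R^p$. The covariates have mean zero, unit variance and an unknown, possibly singular, correlation matrix $\Sigma$. Write $X_l=a_l^TZ$, where $EZ=0$, $EZZ^T=I$ and the $a_l$ are unit vectors. This representation is used only in the analysis.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and for the size of a set. The norms of $L_2(P)$ and of the empirical measure are $\|\cdot\|$ and $\|\cdot\|_n$. For a univariate function $f$ and an additive function $g=\sum_lg_l(X_l)$, put
\[
|f|_k=\max\{|f(0)|,\|f'\|_\infty,\dots,\|f^{(k)}\|_\infty\},\qquad |g|_k=\sum_l|g_l|_k .
\]
The symbol $\nabla$ denotes differentiation in $Z$. Thus
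\[
\nabla^2g=\sum_lg_l''(X_l)\,a_la_l^T .
\]
If the active $a_j$ are linearly independent and no $m_j$ is affine, the ranges of $\nabla^2m$ together span $\{a_j:j\in\Ms\}$. This span depends on the function $m$ and not on how it is written as a sum. The procedure estimates it in three steps.

\begin{itemize}
\item[] \textbf{Fit.} Let $\mathcal S_n$ be the splines of degree $k+1$ with simple knots in $\mathbb Z/n$ that are constant on $(-\infty,-R]$ and on $[R,\infty)$. From $n$ observations compute
\begin{equation}\label{fit}
\hat g\in\operatorname{argmin}\{\|Y-g\|_n^2:\ g_l\in\mathcal S_n,\ |g|_k\le C_0s\}.
\end{equation}
Here $R=4K\log n+2$, the constants $k$ and $K$ are those of Section 3.1, and $C_0$ is a large constant depending on $k$.

\item[] \textbf{Differentiate.} Take three new blocks of $N$ covariate vectors. Let $x_l$ and $\tilde x_l$ list the values of $X_l/\sqrt N$ in the first and second blocks. Let $c_l(g)$ list the values of $g_l''(X_l)/\sqrt N$ in the third. Form the $N\times N^2$ matrix
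\[
M(g)=\sum_{l=1}^px_l\,\{\tilde x_l\otimes c_l(g)\}^T .
\]

\item[] \textbf{Screen.} Regress each covariate separately on the columns of $M(g)$ with a ridge penalty, and keep those with a small residual:
\[
v_l=\min_w\{|x_l-M(g)w|^2+\omega^2|w|^2\},\qquad \Mh(g,\omega)=\{l:v_l\le\delta/8\}.
\]
The selected set is $\Mh(\hat g,\omega)$, where $\delta$ is the constant of Condition A.
\end{itemize}
Problem (\ref{fit}) is a convex program in $O(pn\log n)$ variables, and $v_l=x_l^T(I+MM^T/\omega^2)^{-1}x_l$. The running time is therefore a polynomial in $n$, $N$ and $p$ whose degree does not depend on $s$.

\medskip
\textbf{Example 1.} Let $Z$ be standard normal in $\mathbb R^3$, and let $\sin2\phi=1/4$. Put $U_\pm=(Z_1\pm Z_2)/\sqrt2$ and
\[
X_{1,2}=Z_1\cos\phi\pm Z_2\sin\phi,\quad X_{3,4}=\frac{U_+\pm Z_3}{\sqrt2},\quad X_{5,6}=\frac{U_-\pm Z_3}{\sqrt2}.
\]
The function $m=X_1^2-X_2^2$ also equals $(X_3^2+X_4^2-X_5^2-X_6^2)/4$. The marginal signal $\|E(Y|X_l)\|$ is $\sqrt2/16$ for the two active variables and $\sqrt2/8$ for the others, so NIS ranks the active variables last. The optimality conditions show that the population fit with penalty $\lambda\sum_l\|g_l\|$ is a multiple of the second expression for every $\lambda>0$. It never contains $X_1$ or $X_2$. Yet the Hessian of either expression has range $\operatorname{span}(a_1,a_2)$, from which every other $a_l$ is at distance $1/\sqrt2$.

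\section{Sure Screening Properties}

\subsection{Preliminaries}

Let $G$ be standard normal and independent of $Z$. Let $J(\eta)$ be the largest eigenvalue of the Fisher information matrix, for location, of $Z+\eta G$. We use the following conditions, where $K\ge1$.
\begin{itemize}
\item[A.] For some $\delta\in(0,1]$ and some integer $1\le r\le s$, we have $\lambda_{\min}(\Sigma_{\Ms\cup T})\ge\delta$ whenever $|T|\le r$.
\item[B.] $E\exp(|v^TZ|/K)\le2$ for every unit vector $v$.
\item[C.] For some $\alpha\in(0,1]$, we have $\eta\sqrt{J(\eta)}\le K\eta^\alpha$ for $0<\eta\le1$.
\item[C$^*$.] $Z$ has a density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq KI$.
\item[D.] $\theta_j:=\|m_j''(X_j)\|\ge\theta>0$ for all $j\in\Ms$.
\item[E.] For some $k\ge3$, each $m_j$ is in $C^k$ and $|m_j|_k\le1$.
\end{itemize}

The main case of Condition A is $r=1$. Some such condition is needed for identifiability, since $Z_1^2+Z_2^2=U_+^2+U_-^2$. Conditions B, C and C$^*$ concern $Z$ alone, so they place no restriction on $\Sigma$. Every distribution satisfies $\eta\sqrt{J(\eta)}\le1$, and Condition C asks for a polynomial improvement on this trivial bound. Condition C$^*$ gives better exponents and does not require $V$ to be convex. The following facts show the scope of these conditions.
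\begin{itemize}
\item[] Fact 1. If the Fisher information matrix of $Z$ has bounded operator norm, Condition C holds with $\alpha=1$.
\item[] Fact 2. If $Z$ has independent coordinates whose densities have uniformly bounded variation, Condition C holds with $\alpha=1/2$. This covers all linear mixtures of independent uniform or exponential factors.
\item[] Fact 3. Condition C$^*$ holds for every mixture of normal laws with covariance matrices at least $K^{-1}I$, whatever the mixing distribution.
\end{itemize}

The first lemma says that a small prediction error forces a small error in the Hessian. Put $D_i(u)=(E|\nabla^iu|^2)^{1/2}$, so that $D_0(u)=\|u\|$. In this section constants depend only on $k$, $K$ and $\alpha$, unless stated otherwise.

\begin{lemma}\label{interp}
(i) Under Condition C, if $u$ is additive, of class $C^3$, and $|u|_3\le L$, then
\[
D_2(u)\le CL(\|u\|/L)^{\alpha^2/4}.
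\]
(ii) Under Condition C$^*$, if $u\in C^k$ and $D_0(u),\dots,D_k(u)$ are finite, then
\[
D_i(u)\le C\{\|u\|+\|u\|^{1-i/k}D_k(u)^{i/k}\},\qquad 0<i<k.
\]
\end{lemma}

The second lemma is deterministic and turns an error in the Hessian into a count of selection errors. Let $f$ be an additive function of the active variables. Call the three blocks \emph{regular for $f$} if $|c_j(f)|^2\ge\theta_j^2/8$ for all $j\in\Ms$ and, whenever $|T|\le r$, the Gram matrices of $(x_l)_{l\in\Ms\cup T}$ and $(\tilde x_l)_{l\in\Ms\cup T}$ are at least $(\delta/2)I$.

\begin{lemma}\label{screen}
Suppose that Condition D holds and the blocks are regular for $f$. For any additive $g$ and any $\omega>0$, put $B=\Mh(g,\omega)$ and $\Delta=|M(g-f)|$.
\begin{itemize}
\item[(i)] If $\Delta^2<r\omega^2$, then $|B\setminus\Ms|\le\Delta^2/\omega^2$.
\item[(ii)] We have $\sum_{j\in\Ms\setminus B}\theta_j^2\le128\delta^{-2}(\Delta^2+\omega^2|\Ms\setminus B|)$. If $\omega\le\delta\theta/16$, this sum is at most $256\delta^{-2}\Delta^2$.
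\end{itemize}
\end{lemma}

\subsection{Sure screening and false selections}

Define
\[
\epsilon_n^2=\frac{(\log n)^5\log(np)}{n},\qquad e_n^2=\epsilon_n^2+\frac{\sigma\epsilon_n}{s}.
\]

\begin{theorem}\label{main}
Suppose that Conditions A, B, D and E hold, together with C or C$^*$. Put $\gamma=\alpha^2/4$ in the first case and $\gamma=1-2/k$ in the second. Take $N=n$ and $\Mh=\Mh(\hat g,\delta\theta/16)$. There is a constant $C_1$ such that, if
\[
\rho_n:=\frac{C_1s^2e_n^{2\gamma}}{\delta^2\theta^2}<r,
\]
then with probability at least $1-C_1/\log n$,
\[
|\Ms\setminus\Mh|\le\rho_n\qquad\text{and}\qquad|\Mh\setminus\Ms|\le\rho_n .
\]
In particular, $\Mh=\Ms$ with this probability if $\rho_n<1$, and then Condition A is needed only with $r=1$.
\end{theorem}

Neither a marginal signal nor a largest eigenvalue appears in the theorem. Solving for $n$ gives the following sample sizes.

\begin{corollary}\label{cor}
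Assume Conditions A, B, D and E. Treat $\sigma$, $\delta$ and $\theta$ as constants, and put $\tilde n=n/\{(\log n)^5\log(np)\}$. The following hold with probability tending to one.
\begin{itemize}
\item[(i)] Under Condition C with $r=1$, $\Mh=\Ms$ if $\tilde n\ge Cs^{16/\alpha^2-2}$.
\item[(ii)] Under Condition C$^*$ with $r=1$, $\Mh=\Ms$ if $\tilde n\ge Cs^{2+8/(k-2)}$.
\item[(iii)] Under Condition C$^*$ with $k\ge4$ and $r/s$ bounded below, $|\Mh\triangle\Ms|=o(s)$ if $\tilde n/s^{1+2/(k-2)}\to\infty$.
\end{itemize}
\end{corollary}

As the smoothness grows, the exponent in (iii) tends to one, which cannot be improved even for independent covariates (Section 4.2). After exact selection, any estimator refitted on $\Mh$ coincides with its oracle version.

Affine components do not interfere with finding the others. If some of the $s$ components are affine, Theorem \ref{main} remains true with $\Ms$ replaced by the set of non-affine components, both in the conclusion and in Conditions A and D. The proof is the same, since affine components contribute nothing to $M(m)$.

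\section{Iterative Method}

\subsection{Description of the algorithm}

A single dense fit pays for all $s$ components. Once most of them have been located, they can be exempted from the penalty, and the next fit pays only for the rest. We analyze this scheme for polynomial components of a fixed degree $d\ge2$.

Let $\omega=\delta\theta/16$, choose $\omega_0\ge\max_j\theta_j$, and put $\omega_t=\max(\omega,2^{-t}\omega_0)$. Start with $B_0=\emptyset$ and $t=0$.
\begin{itemize}
\item[] Step 1. Let $g^{(t)}$ minimize
\[
\tfrac12\|Y-g\|_n^2+\lambda\sum_{l\notin B_t}\|g_l\|_n
\]
over $g=\mu+\sum_lg_l(X_l)$, where the $g_l$ are polynomials of degree at most $d$. The same $n$ observations are used in every round.
\item[] Step 2. Using three new blocks of $N$ covariate vectors, set $B_{t+1}=\Mh(g^{(t)},\omega_t)$.
\item[] Step 3. Repeat for $t_*$ rounds, and return $B_{t_*}$ and $g^{(t_*)}$.
\end{itemize}
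A variable can enter $B_{t+1}$ although its fitted component is zero. Example 1 shows why this is needed.

\subsection{Oracle property}

We replace Condition E by the following.
\begin{itemize}
\item[F.] Each $m_j$ is a polynomial of degree at most $d$, with $\var\{m_j(X_j)\}\le K^2\theta_j^2$. Also $Ef^4\le K(Ef^2)^2$ for every polynomial $f(Z)$ of degree at most $d$.
\end{itemize}
The moment bound holds for all log-concave laws, with $K$ depending only on $d$ (Carbery and Wright, 2001). It therefore holds for their mixtures with weights bounded below.

\begin{theorem}\label{oracle}
Suppose that Conditions A, B, C$^*$, D and F hold. There is a constant $C_2$, depending only on $d$, $K$ and $\delta$, with the following property. Assume that $\lambda>0$ and
\[
C_2\sigma\sqrt{\frac{\log(np)}n}\le\lambda\le\frac{r\theta}{C_2s},\qquad n\ge C_2\frac{s^2}r\log(np),\qquad N\ge C_2s\log(np),
\]
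and that $t_*\ge\log_2(s\omega_0/\omega)+C_2$. Then, with probability at least $1-C_2(s/n+t_*/N)$, we have $B_{t_*}=\Ms$, and $g^{(t_*)}$ is the least squares fit on the true model.
\end{theorem}

If $r$ is any fixed fraction of $s$, the requirements are $\theta\gtrsim\sigma\sqrt{\log(np)/n}$ and $n\gtrsim s\log(np)$, with a logarithmic factor more covariate vectors. These are the orders attained by best subset selection in the linear model (Wainwright, 2009; Gao and Aragam, 2025).

They are also necessary here. Take independent normal covariates and components $\theta(x^2-1)/2$. Moving one component to another coordinate gives Kullback--Leibler divergence $n\theta^2/(2\sigma^2)$. Each observation carries information at most $\frac12\log(1+s\theta^2/\sigma^2)$ about $\Ms$. Fano's inequality therefore forces
\[
\theta^2\gtrsim\frac{\sigma^2\log(p-s)}n,\qquad n\gtrsim\frac{s\log(p/s)}{\log(1+s\theta^2/\sigma^2)}
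\]
for exact selection when $p\ge2s$. The second bound also applies to selection with $o(s)$ errors.

\section{Computational Lower Bounds}

Theorem \ref{main} assumes that the components are curved and that the design is smooth. Neither assumption can be removed. As usual, algorithms receive their data to polynomially many bits.

\begin{theorem}\label{hard}
Fix $\zeta\in(0,1)$ and $k\ge3$. There are two families of models with $p=2s$, $|\Ms|=s$ and $\sigma=1$ that satisfy Conditions A, B and E with fixed constants and $r\ge s^{1-\zeta}$. In both, every predictor based on another set of $s$ covariates has excess risk at least a fixed positive constant. Moreover,
\begin{itemize}
\item[(i)] in the first, $X$ is Gaussian, so that Conditions C and C$^*$ hold, and the components are linear;
\item[(ii)] in the second, Condition D holds with a fixed $\theta$, and $\lambda_{\min}(\Sigma)\ge\delta$.
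\end{itemize}
Unless $\mathrm{NP}=\mathrm{RP}$, neither family admits a randomized algorithm that runs in time polynomial in $p$ and achieves $|\Mh\triangle\Ms|<s/2$ with probability at least $2/3$ in every model. The algorithm may draw as many observations as its running time allows.
\end{theorem}

The difficulty is computational. In the first family, least squares over all subsets of size $s$ has excess risk $O_P(s/n)$, so it finds $\Ms$ once $n/s$ is large. On the same designs, Corollary \ref{cor}(ii) solves the problem in polynomial time as soon as a fixed amount of curvature is added to each component.

\section{Discussion}

For smooth designs satisfying Condition A, the non-affine components of a sparse additive model can be found in polynomial time, whereas finding the affine ones is NP-hard. The screening step still examines one covariate at a time, but compares it with the curvature of a joint fit instead of with the response.

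Some questions remain. For general smooth components we obtain a nearly linear sample size in $s$ only for selection with $o(s)$ errors. Exact selection at the optimal level is proved for polynomial components. We have not optimized the exponent under Condition C, and the tuning parameters use bounds on $s$, $\delta$, $\theta$ and $\sigma$. Finally, we do not know whether all isotropic log-concave laws satisfy Condition C with universal constants. If they do, Theorem \ref{main} covers every log-concave design.

\section{Proofs}

We write $S=\Ms$, and $C$ for constants that may change from line to line. Two published results will be needed.

\begin{lemma}[Oliveira, 2016, Theorem 1.1]\label{oli}
Let $\mathcal F$ be a $q$-dimensional linear space of functions satisfying $Ef^4\le K'(Ef^2)^2$. If $t\ge1$ and $n\ge CK'(q+t)$, then with probability at least $1-e^{-t}$ we have $\|f\|^2\le2\|f\|_n^2$ for all $f\in\mathcal F$.
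\end{lemma}

\begin{lemma}[Srebro, Sridharan and Tewari, 2010, Theorem 1]\label{sst}
Let $\mathcal U$ be a class of functions bounded by $b$, whose Rademacher average on any $n$ points is at most $\varrho$. With probability at least $1-1/n$, all $u\in\mathcal U$ satisfy
\[
\|u\|^2\le2\|u\|_n^2+C\{\varrho^2(\log n)^3+b^2n^{-1}\log n\}.
\]
\end{lemma}

By Condition B, Lemma \ref{oli} applies to linear functions of $X$. A union bound over $T$ then shows that, if $N\ge Cs\log(np)$, the Gram matrix requirement in the definition of regularity fails with probability at most $e^{-N/C}$.

\bigskip
{\it Proof of Facts 1--3.}
The score of $Z+\eta G$ is a conditional expectation of the score of $Z$, which gives Fact 1. It is also a conditional expectation of $-G/\eta$, so $J(\eta)\le\eta^{-2}$ always.

In Fact 2 the information matrix is diagonal, so we may work in one dimension. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\ell\ge1$ and $x\le\ell/2$ we have $|\varphi(x)-\varphi(x-\ell)|\le\varphi(x)$ and $\Phi(x)-\Phi(x-\ell)\ge\Phi(x)/C$. Since $\int\varphi^2/\Phi<\infty$, symmetry and scaling give $J(\eta)\le C/(\eta\ell)$ for a uniform law on an interval of length $\ell\ge\eta$. For $\ell<\eta$ this follows from the trivial bound. Decomposing its level sets into intervals writes a density of total variation $W$ as a mixture of uniform laws with $E(2/\ell)=W$. Convexity of Fisher information gives $J(\eta)\le CW/\eta$.

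In Fact 3, the density multiplied by $e^{K|z|^2/2}$ is a mixture of log-convex functions, and so is log-convex. $\Box$

\bigskip
{\it Proof of Lemma \ref{interp}.}
(i) Let $Z_\eta=Z+\eta G$, with score $\psi$. Since $\nabla^iu=\sum_lu_l^{(i)}a_l^{\otimes i}$, Minkowski's inequality gives
\begin{equation}\label{shift}
\{E|\nabla^iu(Z_\eta)-\nabla^iu(Z)|^2\}^{1/2}\le L\eta,\qquad i=0,1,2.
\end{equation}
For $i=1,2$, integration by parts under the law of $Z_\eta$ gives
\[
E|\nabla^iu(Z_\eta)|^2=-E\Big\langle\nabla^{i-1}u,\ \sum_l\{u_l^{(i+1)}+u_l^{(i)}a_l^T\psi\}\,a_l^{\otimes(i-1)}\Big\rangle .
\]
This is justified because $u$ grows at most linearly, its derivatives are bounded, and $\psi\in L_2$. The sum on the right has $L_2$ norm at most $L\{1+\sqrt{J(\eta)}\}$. With $y_i=D_i(u)/L$, (\ref{shift}) yields
\[
y_i\le\eta+\big[(y_{i-1}+\eta)\{1+\sqrt{J(\eta)}\}\big]^{1/2}.
\]
If $0<y_{i-1}\le1$, take $\eta=y_{i-1}$ and use Condition C to get $y_i\le Cy_{i-1}^{\alpha/2}$. If $y_{i-1}=0$, let $\eta\to0$. If $y_{i-1}>1$, the same bound holds because $y_i\le1$. Combining $i=1$ and $i=2$ proves (i).

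(ii) For smooth, compactly supported $f$, put $\mathcal Lf=\operatorname{tr}\nabla^2f-\nabla V^T\nabla f$. Bochner's identity (Bakry, Gentil and Ledoux, 2014) states that
\[
E(\mathcal Lf)^2=E|\nabla^2f|^2+E\,\nabla f^T\nabla^2V\,\nabla f .
\]
Hence $D_1(f)^2=-Ef\mathcal Lf\le\|f\|\{D_2(f)+\sqrt KD_1(f)\}$. By truncation and mollification, the inequality between the outer terms extends to all $f\in C^2$ with $D_0$, $D_1$ and $D_2$ finite. Apply it to each entry of $\nabla^{i-1}u$, sum, and use the Cauchy--Schwarz inequality. Writing $D_i=D_i(u)$, we get
\begin{equation}\label{three}
D_i^2\le D_{i-1}(D_{i+1}+\sqrt KD_i),\qquad0<i<k.
\end{equation}

Let $t\ge t_0=2\cdot4^k\sqrt K$ and $b_i=D_it^{-i}4^{-i(k-i)}$. Suppose that $(b_i)$ has a positive maximum at some $0<i<k$. Then $D_{i-1}D_{i+1}\le D_i^2/16$ and $D_{i-1}\le4^kD_i/t$, which contradicts (\ref{three}). Thus $b_i\le\max(b_0,b_k)$, and
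\[
D_i\le Ct^i(D_0+t^{-k}D_k).
\]
Take $t=\max\{t_0,(D_k/D_0)^{1/k}\}$, or let $t\to\infty$ if $D_0=0$. $\Box$

\bigskip
{\it Proof of Lemma \ref{screen}.}
(i) Take $T\subset B\setminus S$ of size $t=\min(r,|B\setminus S|)$. For $l\in T$ we can write $x_l=M(g)w_l+h_l$ with $|h_l|^2+\omega^2|w_l|^2\le\delta/8$. Let $Q$ project onto the orthogonal complement of $\{x_j:j\in S\}$. Then $QM(f)=0$. Collecting the columns indexed by $T$ gives
\[
Qx_T=QM(g-f)w_T+Qh_T .
\]
By regularity, all $t$ singular values of $Qx_T$ are at least $\sqrt{\delta/2}$. The nuclear norm of a product is at most the product of the Euclidean norms, and that of $Qh_T$ is at most the sum of its column norms. Therefore
\[
t\sqrt{\delta/2}\le(\Delta/\omega)\sqrt{t\delta/8}+t\sqrt{\delta/8}.
\]
This gives $t\le\Delta^2/\omega^2<r$, and so $t=|B\setminus S|$.

(ii) For $j\in S$ put $\xi_j=\tilde x_j\otimes c_j(f)/\theta_j$. For any coefficients $b_j$, regularity gives
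\[
\Big|\sum_jb_j\xi_j\Big|^2=\sum_{i=1}^N\Big|\sum_j\frac{b_jc_{ji}(f)}{\theta_j}\tilde x_j\Big|^2\ge\frac\delta2\sum_j\frac{b_j^2|c_j(f)|^2}{\theta_j^2}\ge\frac\delta{16}\sum_jb_j^2 .
\]
The dual basis $(w_j)$ of $(\xi_j)$, taken within their span, thus has Gram matrix at most $(16/\delta)I$. It satisfies $M(f)w_j=\theta_jx_j$. Using $w=w_j/\theta_j$ in the definition of $v_j$, we obtain
\[
\theta_j^2v_j\le|M(g-f)w_j|^2+\omega^2|w_j|^2 .
\]
Summing over $j\in S\setminus B$, where $v_j>\delta/8$, gives
\[
\frac\delta8\sum_{j\in S\setminus B}\theta_j^2\le\frac{16}\delta(\Delta^2+\omega^2|S\setminus B|).
\]
If $\omega\le\delta\theta/16$, then $128\delta^{-2}\omega^2\le\theta_j^2/2$, and the last term can be absorbed on the left. $\Box$

\bigskip
The next lemma connects $M(u)$ with the Hessian.

\begin{lemma}\label{mom}
Under Condition B, if the additive function $u$ is independent of the three blocks, then, conditionally on $u$,
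\[
E|M(u)|^2=D_2(u)^2,\qquad\var(|M(u)|^2)\le CN^{-1}E|\nabla^2u|^4 .
\]
\end{lemma}

{\it Proof.}
The quantity $|M(u)|^2$ is the average of $\{Z^T\nabla^2u(Z'')Z'\}^2$ over the $N^3$ triples $(Z,Z',Z'')$ with one member from each block. This gives the mean. For a fixed matrix $H$, Condition B and Minkowski's inequality give $E(Z^THZ')^4\le CE|HZ'|^4\le C|H|^4$. Two terms of the average are independent unless their triples share a member, and at most a fraction $3/N$ of the pairs do. $\Box$

\bigskip
{\it Proof of Theorem \ref{main}.}
We may assume that $n$ is large. Since $\rho_n<r\le s$ and $\delta,\theta\le1$, we have $e_n\le1$ and $n\theta^2\ge C_1s\log(np)$.

We first approximate $m$ by a feasible point of (\ref{fit}). Let $\chi$ be a smooth function that equals the identity on $[2-R,R-2]$ and is constant on each side of $[1-R,R-1]$, with $0\le\chi'\le1$ and $|\chi|_k\le C$. Let $\Psi$ be the B-spline of degree $k+1$ with knots $0,1,\dots,k+2$, and put
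\[
\bar m_j(x)=\sum_{i\in\mathbb Z}m_j\{\chi(i/n)\}\Psi(nx-i).
\]
Then $\bar m_j\in\mathcal S_n$ and $\|\bar m_j-m_j\circ\chi\|_\infty\le(k+2)/n$. Each derivative of $\bar m_j$ of order at most $k$ is a convex combination of difference quotients of $m_j\circ\chi$ of the same order. Hence $|\bar m_j|_k\le C_0$, and $\bar m=\sum_j\bar m_j$ is feasible. Condition B and the choice of $R$ give $\|\bar m-m\|\le Cs/n$. By Markov's inequality, $\|\bar m-m\|_n^2\le Cs^2/n$ with probability at least $1-1/n$.

Let $\mathcal U$ consist of the differences $g-\bar m$ with $g$ feasible. Its members have components
\[
u_l(x)=u_l(-R)+\int_{-R}^Ru_l'(t)1\{x>t\}\,dt .
\]
Each $u\in\mathcal U$ is therefore a signed mixture, of total mass at most $CsR$, of the constant $1$ and the indicators $1\{X_l>t\}$. On any $n$ points these give at most $p(n+1)$ distinct vectors. So $\mathcal U$ is bounded by $CsR$ and has Rademacher average at most $CsR\sqrt{\log(np)/n}$. For the same reason, $\sup_{\mathcal U}\langle\varepsilon,u\rangle_n\le C\sigma s\epsilon_n$ with probability at least $1-1/n$. The definition of $\hat g$ gives
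\[
\|\hat g-m\|_n^2\le\|\bar m-m\|_n^2+2\langle\varepsilon,\hat g-\bar m\rangle_n .
\]
Applying Lemma \ref{sst} to $\hat g-\bar m$, we conclude that, with probability at least $1-3/n$,
\[
\|\hat g-m\|^2\le C(\sigma s\epsilon_n+s^2\epsilon_n^2)=Cs^2e_n^2 .
\]

Now put $u=\hat g-m$. Then $|u|_k\le Cs$, so $|\nabla^iu|\le Cs$ everywhere for $1\le i\le k$. Lemma \ref{interp} gives $D_2(u)\le Cse_n^\gamma$ in both cases. By Lemma \ref{mom}, the variance of $|M(u)|^2$ is at most $Cs^2D_2(u)^2/n$. Chebyshev's inequality shows that
\[
\Delta^2=|M(u)|^2\le2D_2(u)^2+s^2\epsilon_n^2\le Cs^2e_n^{2\gamma},
\]
except with probability $C/(n\epsilon_n^2)$.

Since $|m_j''|\le1$, Chernoff's bound gives $|c_j(m)|^2\ge\theta_j^2/2$ for all $j\in S$, except with probability $se^{-n\theta^2/8}$. The blocks are thus regular for $m$ with probability at least $1-C/n$. With $\omega=\delta\theta/16$ and $C_1$ large, we have $\Delta^2/\omega^2\le\rho_n<r$. Lemma \ref{screen} now bounds both $|\Mh\setminus S|$ and $|S\setminus\Mh|$ by $\Delta^2/\omega^2$. $\Box$

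\bigskip
{\it Proof of Corollary \ref{cor}.}
Note that $\tilde n=\epsilon_n^{-2}$. We have $\rho_n<1$ when $e_n^2\le s^{-2/\gamma}/C$, and this follows from $\tilde n\ge C's^{4/\gamma-2}$. This proves (i) and (ii). For (iii), $\rho_n=o(s)$ when $e_n^2=o(s^{-1/\gamma})$. Since $\gamma\ge1/2$, this follows from $\tilde n/s^{1/\gamma}\to\infty$. $\Box$

\bigskip
{\it Proof of Theorem \ref{oracle}.}
Here constants depend on $d$, $K$ and $\delta$, but not on $C_2$. Put $\lambda_0=\sigma\sqrt{\log(np)/n}$. Let $\cP_T$ be the space of additive polynomials of degree at most $d$ in the variables indexed by $T$, constants included. Let $\Pi_T$ be the corresponding projection in $\mathbb R^n$.

Lemma \ref{interp}(ii) with $k=d+1$ gives
\begin{equation}\label{markov}
D_i(u)\le C\|u\|,\qquad1\le i\le d,
\end{equation}
for all polynomials $u$ of degree at most $d$. For a univariate polynomial $f$ of this degree, it follows that $\|f(X_l)\|$ is comparable to the largest absolute coefficient of $f$. One direction is Condition B. For the other, take expectations in $f^{(i)}(0)=\sum_hf^{(i+h)}(X_l)(-X_l)^h/h!$ and use (\ref{markov}).

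\medskip
{\it Empirical norms.} Let $q=\lfloor n/\{C\log(np)\}\rfloor$, so that $q\ge s$ for large $C_2$. By Lemma \ref{oli} and a union bound, with probability at least $1-1/n$ we have $\|f\|^2\le2\|f\|_n^2$ on every $\cP_T$ with $|T|\le3q$. On this event, every additive polynomial $u$ of degree at most $d$ and every $T$ with $|T|\le2s$ satisfy
\begin{equation}\label{transfer}
\|u\|^2\le2\|u\|_n^2+2H^2/q,\qquad H=\sum_{l\notin T}\|u_l\|_n .
\end{equation}
To see this we use Maurey's sampling argument, as in Oliveira (2016). Replace $\sum_{l\notin T}u_l$ by the average of $q$ independent terms, each equal to $Hu_l/\|u_l\|_n$ with probability $\|u_l\|_n/H$. Components with $\|u_l\|_n=0$ vanish on our event. The resulting function $\tilde u$ has mean $u$ and involves at most $3q$ variables. Averaging over the sampling gives $\|u\|^2\le E\|\tilde u\|^2\le2E\|\tilde u\|_n^2\le2\|u\|_n^2+2H^2/q$.

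\medskip
{\it The oracle.} Let $m^\circ$ be the least squares fit in $\cP_S$. Write it, and $f=m^\circ-m$, as an intercept plus components with population mean zero. By Condition A and (\ref{markov}),
\[
\delta\sum_{j\in S}\|f_j'\|^2\le D_1(f)^2\le C\|f\|_n^2 ,
\]
and the same holds for every element of $\cP_S$. On the sample, $f=\Pi_S\varepsilon$. Given the design, each coefficient of $f_j'$ is therefore centered normal with variance at most $C\sigma^2/n$. All these coefficients are at most $C\lambda_0$ in absolute value with probability at least $1-1/n$.

By Chebyshev's inequality, $\max_{j\in S}\|X_j^d\|_n\le C$ with probability at least $1-Cs/n$. Since $\theta\ge C_2^2\lambda_0$, Condition F and the comparison with coefficients give
\begin{equation}\label{orc}
\|(m_j^\circ)''\|\ge\theta_j/2,\qquad\|m_j^\circ\|_n\le C\theta_j,\qquad j\in S.
\end{equation}

\medskip
{\it The noise.} We claim that, with probability at least $1-2/n$, for all $F\subset S^c$ and all additive polynomials $u$ of degree at most $d$,
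\begin{equation}\label{noise}
\langle(I-\Pi_S)\varepsilon,u\rangle_n\le C\lambda_0\Big(\sum_{l\notin S\cup F}\|u_l\|_n+\sqrt{|F|}\,\|u\|_n\Big).
\end{equation}
Condition on the design. Let $\mathcal K_F$ be the set of $z\in\mathbb R^n$ such that
\[
\max_l\|\Pi_{\{l\}}(I-\Pi_{S\cup F})z\|_n\le C\lambda_0,\qquad\|(\Pi_{S\cup F}-\Pi_S)z\|_n\le C\lambda_0\sqrt{|F|}.
\]
Every $z\in\mathcal K_F$ satisfies (\ref{noise}) in place of $\varepsilon$. The operators above are contractions of rank at most $d+1$ and $d|F|$, so $P(\varepsilon\in\mathcal K_F)\ge1-1/n\ge1/2$. This settles $F=\emptyset$.

For $F\ne\emptyset$, the Gaussian isoperimetric inequality places $\varepsilon$ within $\|\cdot\|_n$-distance $2\lambda_0\sqrt{|F|}$ of $\mathcal K_F$, except with probability $(np)^{-2|F|}$. Such a displacement changes only the constant in (\ref{noise}). Summing over $F$ proves the claim.

\medskip
{\it One round.} Put $u=g^{(t)}-m^\circ$, which is independent of the blocks of round $t$. By (\ref{orc}) and Lemma \ref{oli}, these blocks are regular for $m^\circ$ except with probability $C/N$. Condition F and Minkowski's inequality give $E|\nabla^2u|^4\le KD_2(u)^4$. By Lemma \ref{mom}, Chebyshev's inequality and (\ref{markov}),
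\[
\Delta_t^2:=|M(u)|^2\le2D_2(u)^2\le C\|u\|^2,
\]
except with probability $C/N$. From now on we work on the intersection of all these events.

Define
\[
F_t=B_t\setminus S,\qquad E_t=\sum_{j\in S\setminus B_t}\theta_j^2,\qquad\Gamma_t=E_t+\omega^2|F_t|,
\]
and suppose that $|F_t|\le r$. Let $H=\sum_{l\notin S\cup F_t}\|u_l\|_n$ and $\ell=\sum_{j\in S\setminus B_t}\|m_j^\circ\|_n$. Comparing the objective at $g^{(t)}$ and at $m^\circ$ gives
\[
\tfrac12\|u\|_n^2+\lambda H\le\langle(I-\Pi_S)\varepsilon,u\rangle_n+\lambda\ell .
\]
By (\ref{noise}) and $\lambda\ge C_2\lambda_0$, we get $\|u\|_n^2+\lambda H\le C(\lambda\ell+\lambda^2|F_t|)$. Since $|F_t|\le q$, (\ref{transfer}) then yields
\[
\|u\|^2\le C(\lambda\ell+\lambda^2|F_t|+\ell^2/q).
\]
By (\ref{orc}), $\ell\le CE_t/\theta$ and $\ell^2\le CsE_t$. Also $\lambda^2\le C(\lambda/\theta)\omega^2$. Hence
\begin{equation}\label{contract}
\Delta_t^2\le C\|u\|^2\le C\Big(\frac\lambda\theta+\frac sq\Big)\Gamma_t\le\frac C{C_2}\,\frac rs\,\Gamma_t .
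\end{equation}

\medskip
{\it Iteration.} We show by induction that $|F_t|\le r$ and $E_t\le1024\delta^{-2}s\omega_t^2$. This is true at $t=0$. If it is true at $t$, then $\Gamma_t\le Cs\omega_t^2$, and (\ref{contract}) gives $\Delta_t^2<r\omega_t^2$ for large $C_2$. Lemma \ref{screen} gives $|F_{t+1}|<r$ and $E_{t+1}\le256\delta^{-2}s\omega_t^2$. Since $\omega_t\le2\omega_{t+1}$, the induction is complete.

For $t\ge\log_2(\omega_0/\omega)$ we have $\omega_t=\omega$ and $\Gamma_t\le Cs\omega^2$. Lemma \ref{screen} and (\ref{contract}) then give
\[
\Gamma_{t+1}\le(1+256\delta^{-2})\Delta_t^2\le\Gamma_t/2 .
\]
Thus $\Gamma_{t_*}<\omega^2$. Each selection error contributes at least $\omega^2$ to $\Gamma_{t_*}$, so $B_{t_*}=S$ and $\Gamma_{t_*}=0$. The bound on $\|u\|$ in (\ref{contract}) now gives $g^{(t_*)}=m^\circ$. $\Box$

\bigskip
{\it Proof of Theorem \ref{hard}.}
Consider systems $Ax=b$, with integer entries of polynomial size, that are promised to have exactly one solution $x^\star\in\{-1,1\}^q$. Solving them in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$. Indeed, this is true of uniquely satisfiable formulas (Valiant and Vazirani, 1986), and the $0$--$1$ equation $x+y+2w-z=2$ forces $w=\mathrm{NAND}(x,y)$ and determines $z$.

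It suffices to find any prescribed coordinate of $x^\star$ with probability $2/3$, since we can repeat and take a majority. By adding copies of that coordinate, tied to it by equations, we may assume that it accounts for at least half of the $q$ unknowns.

Choose a multiple $h$ of $4$, of polynomial size, with $h\ge2\|A\|_{\rm op}^2$ and $h/4\ge(qh)^{1-\zeta}$. Put $s=qh$ and $r=h/4$. Embed $\mathbb R^q$ in $\mathbb R^s$ by repeating each coordinate $h$ times. Let $\mathcal W$ be the image of $\ker A$, and let $Q$ project onto $\mathcal W^\perp$. Every $w\in\mathcal W$ has $\max_i|w_i|\le|w|/\sqrt h$, so $Q_{ii}\ge1-1/h$. For independent standard normal vectors $G,G'\in\mathbb R^s$, define
\[
X_{i,\pm}=\frac{G_i\pm(QG')_i}{\sqrt2\,\beta_i},\qquad\beta_i^2=\frac{1+Q_{ii}}2\in[7/8,1].
\]
Let $S=\{(i,x_i^\star):i\le s\}$ and, for a small constant $\kappa>0$,
\[
m=\kappa\sum_i\beta_iX_{i,x_i^\star}=\frac\kappa{\sqrt2}\{\mathbf1^TG+(Qx^\star)^TG'\}.
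\]
We have $Qx^\star=Qx^0$ for any real solution $x^0$ of the system. Observations can therefore be simulated without knowing $x^\star$.

To verify Condition A, consider a combination $\sum_{i,\pm}v_{i,\pm}\beta_iX_{i,\pm}$, and put $y_i=v_{i,+}+v_{i,-}$ and $w_i=v_{i,+}-v_{i,-}$. Its variance is $(|y|^2+|Qw|^2)/2$, while $|v|^2=(|y|^2+|w|^2)/2$. In particular, $\lambda_{\max}(\Sigma)\le8/7$. If $v$ is supported on $S\cup T$ with $|T|\le r$, then $|w_i|=|y_i|$ outside a set of at most $r$ indices. On that set, decompose $w$ as $Qw+(I-Q)w$. This gives
\[
|w|\le|y|+|Qw|+\sqrt{r/h}\,|w| .
\]
Hence $|w|^2\le8(|y|^2+|Qw|^2)$, and Condition A holds with $\delta=1/9$.

Next take another set $S'$ of $s$ covariates. The best predictor based on $S'$ is linear. Writing it as $\kappa$ times the combination above, its excess risk is
\[
\tfrac12\kappa^2\{|y-\mathbf1|^2+|Q(w-x^\star)|^2\}.
\]
If $S'$ omits both members of some pair, then some $y_i=0$, and the risk is at least $\kappa^2/2$. Otherwise $S'$ corresponds to a sign vector $x\ne x^\star$, and $|w-x|=|y-\mathbf1|$. The risk is then at least $\kappa^2|Q(x-x^\star)|^2/4$. If $x$ is not constant on some group of $h$ repeats, then $|Q(x-x^\star)|^2\ge2$. If it is constant on all groups, it violates an integer equation, and $|Q(x-x^\star)|^2\ge h/\|A\|_{\rm op}^2\ge2$. The excess risk is thus always at least $\kappa^2/2$.

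Suppose now that $|\Mh\triangle S|<s/2$. Sum $1\{(i,+)\in\Mh\}-1\{(i,-)\in\Mh\}$ over the indices $i$ that copy the prescribed coordinate. There are at least $s/2$ of them, and each selection error changes the sum by at most one. The sign of the sum is therefore the prescribed coordinate of $x^\star$. This proves the result for the first family.

For the second family, keep $Y$ and replace each covariate by $\tilde X_l=\tau(X_l)$, where $\tau(x)$ is the multiple of $x+\frac12\sin x$ that gives unit variance. The components become $\kappa\beta_i\tau^{-1}$. For small $\kappa$ they satisfy Conditions D and E with fixed constants. Since $\tau$ is invertible, the excess risks and the reduction are unchanged.

It remains to check Conditions A and B. The Hermite expansion of $\tau$ gives the new correlation matrix as $\tilde\Sigma=\sum_i\tau_i^2\Sigma^{\circ i}$, where $\Sigma^{\circ i}$ is the entrywise power and $\tau_3\ne0$. We have
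\[
\sum_{l\ne j}|\Sigma_{jl}|^3\le(\Sigma^2)_{jj}-1\le1/7 .
\]
Hence $\tilde\Sigma\succeq\tau_3^2\Sigma^{\circ3}\succeq(6\tau_3^2/7)I$. Finally, for a unit vector $v$, the variable $v^T\tilde\Sigma^{-1/2}\tilde X$ is a centered function of $(G,G')$ with bounded Lipschitz constant. Condition B follows from Gaussian concentration. $\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Davies, M. and Eldar, Y. (2012). Rank awareness in joint sparse recovery. \emph{IEEE Trans. Inform. Theory} 58.

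Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high dimensional additive models. \emph{J. Amer. Statist. Assoc.} 106.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42.

Fornasier, M., Vyb\'iral, J. and Daubechies, I. (2021). Robust and resource efficient identification of shallow neural networks by fewest samples. \emph{Inf. Inference} 10.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. \emph{COLT}.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Process. Appl.} 150.

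Klusowski, J. and Tian, P. (2021). Nonparametric variable screening with optimal decision stumps. \emph{AISTATS}.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. \emph{J. Amer. Statist. Assoc.} 87.

Meier, L., van de Geer, S. and B\"uhlmann, P. (2009). High-dimensional additive modeling. \emph{Ann. Statist.} 37.

Natarajan, B. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24.

Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. \emph{J. R. Stat. Soc. B} 71.

Samarov, A. (1993). Exploring regression structure using nonparametric functional estimation. \emph{J. Amer. Statist. Assoc.} 88.

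Schmidt, R. (1986). Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.} 34.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{NIPS}.

Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. \emph{Ann. Statist.} 47.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.

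Zhong, W., Duan, S. and Zhu, L. (2020). Forward additive regression for ultrahigh-dimensional nonparametric additive models. \emph{Statist. Sinica} 30.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36.

\endgroup
\end{document}
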